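# Limits of Linear Sketches for Differentially Private Sparse Vectors: Error Tails and Maximum Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALP mechanism of Aumüller, Lebeda, and Pagh stores a $k$-sparse vector of dimension $d$ privately in optimal space. Its per-entry error has Laplace tails, and under approximate privacy its maximum error does not depend on $d$. The mechanism is nonlinear, whereas updates and aggregation are usually handled by a linear sketch $Ax+Z$.

We prove that both guarantees are expensive for linear sketches. We assume $\varepsilon\le1$, $k\le\sqrt d$, and a large enough range of values. First, consider pure privacy and $m\ge k\ln^2d$ real counters with independent noise. The best achievable tails are wider than Laplace tails by a factor $\Theta(1+\log\log d/\log\log(m/k))$. A constant factor therefore needs $k\exp((\log d)^{\Omega(1)})$ counters.

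Second, consider $(\varepsilon,\delta)$-privacy with small $\delta\ge1/d$, and any noise distribution on any finite abelian group. Matching the maximum error of ALP then needs $\Omega(k\log^2d/\log(1/\delta))$ bits. When entries have about as many fractional as integer bits, the error $\sqrt{\log d\,\log(1/\delta)}/\varepsilon$ of private count sketches is optimal among all linear sketches of their size.

## 1 Introduction

The Laplace mechanism [11] is accurate at every confidence level at once: for each $t$, an entry has error above $t/\varepsilon$ with probability $e^{-t}$. Its output is dense, which rules it out for sparse data over a large domain.

Aumüller, Lebeda, and Pagh [1] removed this obstacle with the Approximate Laplace Projection (ALP). Combined with thresholding, it represents a $k$-sparse vector in $[0,u]^d$ in $O(k\log(d+u))$ bits, for $k=\Omega(\log d)$, and keeps Laplace tails up to a constant factor. Its $(\varepsilon,\delta)$-private version, for $\delta=O(1/k)$, uses $O(k\log(1/\delta))$ further bits. It has expected maximum error $O(\log(1/\delta)/\varepsilon)$, however large $d$ is.

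Both ingredients of ALP, unary encoding and thresholding, are nonlinear. A *linear sketch* releases $Ax+Z$, with noise $Z$ independent of $x$, and can be updated after the noise has been added [20]. It is natural to ask whether ALP can be made linear. Its authors remark that a method based on the count-min sketch gives optimal expected error but lacks strong tail bounds [1, Section 8]. Pagh and Thorup [21] later showed that a linear sketch does reproduce the tails of the *Gaussian* mechanism, with a logarithmic overhead in space. We study whether the same is possible for the two guarantees of ALP.

### 1.1 Our results

In this subsection $\varepsilon\le1$, $k\le\sqrt d$, and $d$ and $u$ are sufficiently large. The lower bounds allow any linear map, any estimator, and free public randomness.

A mechanism has *$C$-Laplace tails* if each entry has error above $Ct/\varepsilon$ with probability at most $e^{-t}$, for all $1\le t\le\ln\lfloor d/k\rfloor$.

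**Theorem 1.1 (Informal version of Theorem 4.6).** *Consider $\varepsilon$-differentially private linear sketches of real vectors with $m\ge k\ln^2d$ real counters, whose noise is independent across counters. The best $C\ge1$ for which such a sketch has $C$-Laplace tails is*
$$\Theta\Big(1+\frac{\log\log d}{\log\log(m/k)}\Big).$$

With $k\operatorname{polylog}d$ counters the loss is $\Theta(\log\log d/\log\log\log d)$. To remove it takes $k\exp((\log d)^{\Omega(1)})$ counters, where ALP uses $O(k)$ words. The lower bound also holds if the noise is correlated within blocks of $(\log(m/k))^{O(1)}$ counters.

Our main bound on the maximum error makes no assumption on the noise.

**Theorem 1.2 (Informal version of Theorems 5.6, 5.8 and 5.9).** *Let the entries have $w\le k$ fractional bits, where $w=0$ gives histograms. Let $1/d\le\delta\le(\varepsilon/(1+(w+1)\ln d))^2$ and $J=w+\log(\log(1/\delta)/\varepsilon)$. Consider an $(\varepsilon,\delta)$-differentially private linear sketch over a finite abelian group, with maximum error at most $\alpha$ with probability $2/3$. Suppose that $\alpha$ is at most a small constant times $\min\{u,k\log(d)/\varepsilon\}$.*

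1. *Whatever the noise distribution, the sketch has*
$$\Omega\Big(kJ\cdot\frac{\log^2d\,\log(1/\delta)}{\alpha^2\varepsilon^2}\Big)\ \text{ bits}.$$
2. *Hence $O(kJ\log d)$ bits force $\alpha=\Omega(\sqrt{\log d\,\log(1/\delta)}/\varepsilon)$. This size and error are attained together when $\log u=O(J)$.*
3. *If the sketch consists of $m$ counters with at most $q$ values each and independent noise, then $\alpha=O(\log(1/\delta)/\varepsilon)$ requires $mq\ge d^{\Omega(1/\log(1/\delta))}$.*

The gap to ALP is large when $\log d\gg\log(1/\delta)$, as when keys are long strings. We claim that part 1 is tight only at the size in part 2.

### 1.2 Techniques

**Tails.** Each counter of a linear sketch consumes a fixed share of a key's privacy budget. Laplace tails imply that a key of value about $t/\varepsilon$ reveals $\Omega(t)$ bits of its identity. Counters with a share far below $\varepsilon/t$ are too noisy to supply these bits, and counters with a share far above $\varepsilon/t$ are too few. So every scale $t$ needs its own part of the budget. The unary code of ALP escapes this argument because it spends the same budget on different bits as the value grows.

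**Maximum error.** Arbitrary noise has no counters to analyze separately. We instead compare it with a *mask*, which is the noiseless sketch of many random small entries. By privacy, adding the mask barely raises the entropy of the noise. So a heavy key that is visible through the noise is also visible through the mask. Unlike the noise, the mask splits into independent pieces. We split the heavy key's value among these pieces, and show that each piece hides its share unless the group is large.

### 1.3 Overview

Section 2 gives definitions and tools, and Section 3 discusses earlier work. Section 4 treats tails and Section 5 treats maximum error. Section 6 discusses practical consequences, and Section 7 lists open problems.

## 2 Preliminaries

*Problem Setup.* Inputs are vectors in $[0,u]^d$ with at most $k$ non-zero entries. Two inputs are neighbors if their $\ell_1$-distance is at most $1$. We call the indices *keys* and write $e_i$ for the unit vectors. Throughout,
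$$0<\varepsilon\le1,\qquad D=\lfloor d/k\rfloor,\qquad T=\ln D\ge8 .$$

*Utility Measures.* Let $\tilde x$ be the estimate computed from the release. For $C\ge1$, a mechanism has *$C$-Laplace tails* if $\Pr[|\tilde x_i-x_i|>Ct/\varepsilon]\le e^{-t}$ for all inputs $x$, keys $i$, and $t\in[1,T]$. It has *maximum error $\alpha$* if $\Pr[\|\tilde x-x\|_\infty\le\alpha]\ge2/3$ for all inputs.

*Differential Privacy.* Distributions $P$ and $Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-differentially private if its outputs on neighbors are $(\varepsilon,\delta)$-close. We omit $\delta$ when it is zero.

**Lemma 2.1 (Standard facts [4, 12]).**

1. *If two inputs are joined by $p$ neighbor steps, the outputs of an $(\varepsilon,\delta)$-differentially private mechanism on them are $(p\varepsilon,\,pe^{p\varepsilon}\delta)$-close.*
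2. *The composition of $r$ independent $\varepsilon_0$-differentially private mechanisms is $r\varepsilon_0$-differentially private. For every $\delta>0$ it is also $(\varepsilon_0\sqrt{2r\ln(1/\delta)}+r\varepsilon_0(e^{\varepsilon_0}-1),\,\delta)$-differentially private.*
3. *If $P$ and $Q$ are $(\rho,0)$-close, then $\mathrm{KL}(P\|Q)\le\min\{\rho,\rho^2\}$.*

*Linear Sketches.* A public *seed* is drawn from a finite set of any size. It determines an abelian group $G$, an additive map $A$ into $G$, and the distribution of the noise $Z\in G$. The release is $\mathcal M(x)=(\text{seed},\,Ax+Z)$. The seed does not count as space. We use two versions.

- In a *real sketch with $m$ counters*, inputs are real, $G=\mathbb R^m$, and $A$ is a matrix.
- In a *finite sketch with $S$ bits*, entries are multiples of $2^{-w}$, the map $A\colon(2^{-w}\mathbb Z)^d\to G$ is a homomorphism, and $|G|\le2^S$.

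*Planted Vectors.* Split the first $kD$ keys into $k$ *parts* of size $D$. Let $\mathbf K=(K_1,\dots,K_k)$ contain one independent uniform key from each part. The *planted vector of value $v$* is $X_v=v\sum_le_{K_l}$.

*Probabilistic Tools.* Entropy $H$ and mutual information $I$ are measured in nats and are always conditioned on the seed. We use data processing, Fano's inequality, and the bound $I(K;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|K}\|Q)$, valid for any $Q$. Since the $K_l$ are independent, every $Y$ satisfies
$$\sum_lI(K_l;Y)\le I(\mathbf K;Y)\le\sum_lI\big(K_l;Y\mid(K_j)_{j\ne l}\big).\tag{1}$$

## 3 Related work

Korolova, Kenthapadi, Mishra, and Ntoulas [15] and Cormode, Procopiuc, Srivastava, and Tran [6] release sparse histograms by thresholding. Balcer and Vadhan [2] obtain Laplace-like error from a compact representation with slow access. Lolck and Pagh [17] speed up ALP using noise-robust Gray codes. None of these mechanisms is linear.

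Mir, Muthukrishnan, Nikolov, and Wright [20] and Melis, Danezis, and De Cristofaro [19] study private count-min sketches and related linear sketches. Pagh and Thorup [21] prove Gaussian tails for CountSketch with Gaussian noise. Their per-entry error is $O(\sqrt{\log(1/\delta)}/\varepsilon)$. Theorem 1.1 shows that, with independent noise, their result has no analogue for pure privacy.

Zhao, Qiao, Redberg, Agrawal, El Abbadi, and Wang [23] analyze the maximum error of the same sketch. They give a matching lower bound for that particular sketch and estimator [23, Appendix E]. This is the closest earlier result to Theorem 1.2 that we know.

Chen, Özgür, Cormode, and Bharadwaj [5] reach maximum error $O(\sqrt{\log d\,\log(1/\delta)}/\varepsilon)$ under secure aggregation, and note the gap to the best central mechanism. Their communication lower bound is a rate-distortion bound, which does not explain this gap.

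| Representation | Size (bits) | Maximum error |
|---|---|---|
| ALP, nonlinear [1] | $O(k\log(d+u))$ | $O(\log(1/\delta)/\varepsilon)$ |
| Count sketches [21, 23], Lemma 5.7 | $O(kJ\log d)$ | $O(\sqrt{\log d\,\log(1/\delta)}/\varepsilon)$ |
| *Any finite sketch (this work)* | if $O(kJ\log d)$ | then $\Omega(\sqrt{\log d\,\log(1/\delta)}/\varepsilon)$ |
| *Any finite sketch (this work)* | needs $\Omega(kJ\log^2d/\log(1/\delta))$ | for $O(\log(1/\delta)/\varepsilon)$ |

*Table 1. Bounds under the assumptions of Theorem 1.2, with $\log u=O(J)$. The first row also assumes $k=\Omega(\log d)$ and $\delta=O(1/k)$.*

Dinur, Stemmer, Woodruff, and Zhou [9] prove space lower bounds for private algorithms under cryptographic assumptions. Epasto, Lyu, and Manurangsi [13] prove unconditional ones for user-level privacy under continual release. Our bounds concern a single release of a sparse vector.

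Several of our tools are borrowed.

- The entropy inequality for independent sums is due to Kaimanovich and Vershik [14].
- Superimposing sparse vectors at geometric scales follows Do Ba, Indyk, Price, and Woodruff [10].
- Splitting a heavy key resembles lower bounds for simultaneous messages [3].
- Gaining a factor $\log(1/\delta)$ from group privacy follows Steinke and Ullman [22].
- Lemma 5.2 is a variant of the information bounds in [7, 18].
- Algorithm 2 combines confidence levels in the manner of Lepski's method [8, 16].

## 4 Error tails

This section concerns real sketches and pure privacy. A sketch has *block size $\beta$* if, given the seed, its counters split into blocks of at most $\beta$ counters whose noise vectors $Z_c$ are independent. Independent noise is the case $\beta=1$.

### 4.1 Every scale needs its own budget

We first show that good tails reveal information about the support.

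**Lemma 4.1.** *Suppose $\mathcal M$ has $C$-Laplace tails, $t\in[4,T]$, and $2Ct/\varepsilon<v\le u$. Then $I(\mathbf K;\mathcal M(X_v))\ge kt/2$.*

*Proof.* Consider the test $\tilde x_j>v/2$. For $j=K_l$ it accepts with probability at least $1-e^{-t}$. For an independent uniform key $j$ from part $l$ it accepts with probability at most $e^{-t}+1/D\le2e^{-t}$. Data processing for the KL divergence gives
$$I(K_l;\mathcal M(X_v))\ge(1-e^{-t})(t-\ln2)-\ln2\ge t/2 .$$
Now apply (1). ∎

Fix a seed, and let $a_{ci}$ be the restriction of column $i$ of $A$ to block $c$. Let $\rho_c(z)$ be the least $\rho$ such that $Z_c$ and $Z_c+z$ are $(\rho,0)$-close. Translation preserves closeness, so $\rho_c$ is even and subadditive. We call $\omega_{ci}=\rho_c(a_{ci})$ the *share* of key $i$ in block $c$.

**Lemma 4.2.** *In an $\varepsilon$-differentially private real sketch with $u\ge1$, every key $i$ satisfies $\sum_c\omega_{ci}\le2\varepsilon$. Moreover, $\rho_c(\tau a_{ci})\le2$ whenever $|\tau|\le1/\varepsilon$.*

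*Proof.* The seed is public, so pure privacy holds for each seed separately. The max-divergence of $Z+Ae_i$ from $Z$ is at most $\varepsilon$, and it is the sum of the non-negative max-divergences of the blocks. The same holds in the other direction. Each $\omega_{ci}$ is the larger of its two max-divergences, which gives the first claim.

For $0\le\tau\le1$, the inputs $0$ and $\tau e_i$ are neighbors, so $\rho_c(\tau a_{ci})\le\varepsilon$. For $|\tau|\le1/\varepsilon$, subadditivity gives the bound $\lceil1/\varepsilon\rceil\varepsilon\le2$. ∎

**Lemma 4.3.** *Consider an $\varepsilon$-differentially private real sketch with $m$ counters, block size $\beta$, and $C$-Laplace tails, where $u\ge3CT/\varepsilon$. Let*
$$\lambda=\beta\big(3+\ln(1+7CTm/k)\big),\qquad\mathcal W_t=\Big(\frac{\varepsilon}{144C^2t},\ \frac{24\lambda\varepsilon}{t}\Big].$$
*Then for every $t\in[4,T]$,*
$$\mathbb E\sum_{c\,:\,\omega_{ci}\in\mathcal W_t}\omega_{ci}\ \ge\ \frac{\varepsilon}{12C},$$
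*where the expectation is over the seed and a uniform key $i\le kD$.*

*Proof.* Let $v=\lfloor2Ct/\varepsilon\rfloor+1$, so that $2Ct<v\varepsilon\le3Ct$. Since $v$ is an integer, $\rho_c(va_{ci})\le v\omega_{ci}$. By Lemma 4.2,
$$\sum_cv\omega_{ci}\le6Ct.\tag{2}$$
Call a pair $(c,i)$ *heavy* if $v\omega_{ci}>48C\lambda$, *light* if $v\omega_{ci}\le1/(48C)$, and *medium* otherwise. A medium pair has $\omega_{ci}\in\mathcal W_t$. By (2), each key lies in at most $s=\lfloor t/(8\lambda)\rfloor$ heavy pairs.

*Rounding the heavy pairs.* From the columns of block $c$, choose a basis $(f_{cj})_j$ of their span with maximum volume. By Cramer's rule, every column of the block has coefficients in $[-1,1]$ in this basis. There are at most $\beta$ basis vectors per block and at most $m$ in total.

For a heavy pair, round the coefficients of $v\varepsilon\,a_{ci}$ toward zero to obtain
$$va_{ci}=\sum_jN_{cij}\frac{f_{cj}}{\varepsilon}+r_{ci},\qquad N_{cij}\in\mathbb Z,\quad|N_{cij}|\le3Ct .$$
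The remainder $r_{ci}$ has coefficients of magnitude at most $1/\varepsilon$, so $\rho_c(r_{ci})\le2\beta$ by Lemma 4.2. For all other pairs put $r_{ci}=va_{ci}$. With $r_i=(r_{ci})_c$, we have
$$AX_v+Z=V+\Big(Z+\sum_lr_{K_l}\Big),$$
where $V$ collects the rounded terms.

*Entropy of the rounded part.* If $s=0$ then $V=0$. Otherwise, after padding with zero terms, $V$ is determined by a multiset of $h=ks\beta\ge k$ pairs of a basis vector and an integer. There are at most $P=7CTm$ such pairs, hence at most $\binom{h+\lfloor P\rfloor}{h}\le(e(1+P/k))^h$ multisets. In both cases,
$$H(V)\le ks(\lambda-2\beta).$$

*Information in the remainder.* By Lemma 4.1 and (1),
$$\frac{kt}2\le H(V)+\sum_lI(K_l;Z+r_{K_l})\le H(V)+k\,\mathbb E\sum_c\mathrm{KL}(Z_c+r_{ci}\,\|\,Z_c).$$
We bound the last sum by Lemma 2.1(3). Heavy pairs contribute at most $2\beta s$. Light pairs contribute at most $\sum_{\text{light}}(v\omega_{ci})^2\le t/8$, by (2). A medium pair contributes at most $v\omega_{ci}$. Therefore
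$$\frac t2\le s\lambda+\frac t8+v\,\mathbb E\sum_{\text{medium}}\omega_{ci}.$$
Since $s\lambda\le t/8$, the expectation is at least $t/(4v)\ge\varepsilon/(12C)$. ∎

**Lemma 4.4.** *Under the assumptions of Lemma 4.3,*
$$24\,C\,\ln(3456\,C^2\lambda)\ \ge\ \ln(T/4).$$

*Proof.* The endpoints of $\mathcal W_t$ have ratio $\Lambda=3456C^2\lambda$. So the intervals for $t=4,4\Lambda,4\Lambda^2,\dots$ are disjoint. At least $\ln(T/4)/\ln\Lambda$ of these values of $t$ are at most $T$. Each interval carries an expected share of at least $\varepsilon/(12C)$, and the shares of a key sum to at most $2\varepsilon$. ∎

### 4.2 A matching sketch

The lower bound suggests a construction: give each scale its own table and an equal part of the budget.

> **Algorithm 1: Multiscale sketch**
>
> **Parameters:** $\varepsilon>0$, an integer $R\ge2$, and $\ell=\lceil\log_RT\rceil$.
> **Input:** A $k$-sparse vector $x$.
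> **Output:** An $\varepsilon$-differentially private linear sketch of $x$.
>
> 1. For each level $j=0,\dots,\ell-1$, create $R^j$ rows of $\lceil ke^{7R}\rceil$ counters. Give each row an independent universal hash function.
> 2. In each row, add every $x_i$ to the counter that $i$ hashes to.
> 3. Add independent Laplace noise of scale $\ell R^j/\varepsilon$ to each counter of level $j$.
> 4. Release the counters and the hash functions.

> **Algorithm 2: Multiscale estimator**
>
> **Input:** The output of Algorithm 1 and a key $i$.
> **Output:** An estimate of $x_i$.
>
> 1. Let $M_j$ be a median of the $R^j$ counters of $i$ at level $j$. Let $\tau_j=7\ell R^j/\varepsilon$.
> 2. Set $Y_{\ell-1}=M_{\ell-1}$.
> 3. For $j=\ell-2,\dots,0$, let $Y_j$ be the point of $[Y_{j+1}-\tau_{j+1},\,Y_{j+1}+\tau_{j+1}]$ nearest to $M_j$.
> 4. Return $Y_0$.

**Lemma 4.5.** *Algorithm 1 is $\varepsilon$-differentially private and uses at most $4kTe^{7R}$ counters. With Algorithm 2 it has $21\ell$-Laplace tails.*

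*Proof.* Each row has $\ell_1$-sensitivity at most $1$, so each level is $(\varepsilon/\ell)$-differentially private. There are at most $2R^{\ell-1}<2T$ rows, which gives the size.

Let $t\in[R^j,R^{j+1}]$ and $s=R^j$. A counter of $i$ at level $j$ misses $x_i$ by more than $7\ell t/\varepsilon$ only through a collision or through large noise. This has probability at most $e^{-7R}+e^{-7t/s}\le2e^{-7t/s}$. The median misses only if at least half of the counters do, so
$$\Pr[|M_j-x_i|>7\ell t/\varepsilon]\le2^s(2e^{-7t/s})^{s/2}\le e^{-2t}.\tag{3}$$

Now fix $t\in[1,T]$ and choose $j<\ell$ with $t\in[R^j,R^{j+1}]$. Apply (3) at level $j$ with parameter $t$, and at each level $j+a$, $a\ge1$, with parameter $R^{j+a}\ge at$. The total failure probability is at most $e^{-2t}+\sum_{a\ge1}e^{-2at}\le e^{-t}$.

Suppose none of these bounds fails. Moving a point into an interval that contains $x_i$ cannot increase its distance to $x_i$. By downward induction, $|Y_{j'}-x_i|\le\tau_{j'}$ for all $j'>j$, and then $|Y_j-x_i|\le7\ell t/\varepsilon$. The remaining steps move the estimate by at most $\tau_1+\dots+\tau_j\le2\tau_j\le14\ell t/\varepsilon$. ∎

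The following theorem collects both bounds.

**Theorem 4.6.** *Let $T$ be sufficiently large and $u\ge3T\ln(T)/\varepsilon$. Consider $\varepsilon$-differentially private real sketches with at most $m$ counters, where $m\ge kT^2$.*

1. *With block size $\beta$, $C$-Laplace tails require $C=\Omega\big(\ln T/(\ln\beta+\ln\ln(m/k))\big)$.*
2. *With block size $1$, $C=O(1+\ln T/\ln\ln(m/k))$ is achievable.*
3. *With block size $1$ and constant $C$, we must have $m\ge k\exp(\Omega(T^{1/(24C)}))$.*

*Proof.* For part 1 we may assume $C\le\ln T$. Then Lemma 4.4 applies, with $C\le\ln(m/k)$ and $\lambda=O(\beta\ln(m/k))$. For part 2, use Lemma 4.5 with $R=\lfloor\frac17\ln(\frac14\sqrt{m/k})\rfloor$. For part 3, Lemma 4.4 gives $\lambda\ge(T/4)^{1/(24C)}/(3456C^2)$, while $\lambda=O(\ln(m/k))$. ∎

By contrast, ALP has $O(1)$-Laplace tails. For entries below its threshold this is [1, Lemma 4.15]. A larger entry is dropped by thresholding only if its Laplace noise exceeds its distance to the threshold. Its error is then at most the magnitude of that noise plus the error of ALP at the threshold.

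## 5 Maximum error

We now consider $(\varepsilon,\delta)$-differentially private finite sketches with $S$ bits and $w\le k$ fractional bits. Define
$$\kappa=1+(w+1)\ln d,\qquad L=\min\Big\{\frac T8,\ \ln\frac{\varepsilon}{\delta\kappa}\Big\}.$$
We assume $L\ge1$ and $u\ge L/\varepsilon$ throughout this section. The case $\delta=0$ is allowed. If $\delta\le(\varepsilon/\kappa)^2$, then $L=\Theta(\min\{T,\log(1/\delta)\})$.

Let $b$ be the largest power of two with $b\le L/\varepsilon$, and let $J=w+1+\log_2b$. Under the assumptions of Theorem 1.2, this agrees with the $J$ defined there up to a constant factor.

### 5.1 Masks

Let $X$ and $W$ be $G$-valued and independent given the seed. Define
$$\Delta(X\mid W)=H(X+W)-H(W)=I(X;X+W).$$
This measures how much of $X$ is visible through additive noise $W$.

**Lemma 5.1.** *For variables that are independent given the seed:*

- (a) $\Delta(X\mid W+W')\le\Delta(X\mid W)$.
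- (b) $\Delta(X+X'\mid W)=\Delta(X\mid W)+\Delta(X'\mid W+X)\le\Delta(X\mid W)+\Delta(X'\mid W)$.
- (c) $\Delta(X\mid Z)\le\Delta(W\mid Z)+\Delta(X\mid W)$.
- (d) $\Delta(gX\mid W_1+\dots+W_g)\le\sum_{j=1}^g\Delta(X\mid W_j)$.

*Proof.* Part (a) is data processing. The identity in (b) telescopes, and the inequality follows from (a). For (c), these two parts give
$$\Delta(X\mid Z)\le\Delta(X+W\mid Z)=\Delta(W\mid Z)+\Delta(X\mid Z+W)\le\Delta(W\mid Z)+\Delta(X\mid W).$$
For (d), let $Y_j=X+W_j$. Their sum is $gX+\sum_jW_j$, so the left side is at most $I(X;Y_1,\dots,Y_g)$. The $Y_j$ are independent given $X$, so this is at most $\sum_jI(X;Y_j)$. ∎

**Lemma 5.2.** *Let $p_0,\dots,p_N$ be distributions on a finite set, with each $p_i$ $(\varepsilon',\delta')$-close to $p_0$. Let $K$ be uniform on $\{1,\dots,N\}$ and $Y\sim p_K$. The mutual information of $K$ and $Y$ is at most $\varepsilon'+\delta'(1+\ln N)$.*

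*Proof.* Write $p_i=f_i+r_i$ with $f_i=\min\{p_i,e^{\varepsilon'}p_0\}$. The total mass of $r_i$ is at most $\delta'$. Let bars denote averages over $i\ge1$, and let sums range over outcomes. By the log-sum inequality, the mutual information is at most
$$\mathbb E_i\sum f_i\ln\frac{f_i}{\bar f}+\mathbb E_i\sum r_i\ln\frac{r_i}{\bar r}.$$
The second term is at most $\delta'\ln N$, since $r_i\le N\bar r$. The first term equals
$$\mathbb E_i\sum f_i\ln\frac{f_i}{p_0}+\sum\bar f\ln\frac{p_0}{\bar f}\ \le\ \varepsilon'+\sum(p_0-\bar f)\ \le\ \varepsilon'+\delta'.\qquad∎$$

Let $\xi=A(2^{-w}e_K)$, where $K$ is uniform among the first $kD$ keys. A *ladder* is a sum $\sum_{j=0}^{J-1}2^j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. It is the noiseless sketch of $J$ random keys with values $2^{-w},\dots,1,2,\dots,b$. Our masks are sums of independent ladders. The next two lemmas show that ladders are hard to see through the noise, and that they hide a key of value $b$.

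**Lemma 5.3.** *Let $1\le p\le b$ be an integer and let $K$ be uniform on any set of keys. Then $\Delta(A(pe_K)\mid Z)\le2p\varepsilon$. A ladder $Y$ satisfies $\Delta(Y\mid Z)\le4b\varepsilon$.*

*Proof.* The seed is independent of $K$, so $\Delta(A(pe_K)\mid Z)$ is the mutual information between $K$ and the whole release $\mathcal M(pe_K)$. Compare this release with $\mathcal M(0)$. By Lemmas 2.1(1) and 5.2, the information is at most $p\varepsilon+pe^L\delta\kappa\le2p\varepsilon$.

The $w$ fractional rungs of a ladder form a $w$-sparse vector of norm less than $1$. This vector is a neighbor of $0$, and it is determined by a uniform choice among at most $d^w$ tuples of keys. By Lemma 5.2 it contributes at most $\varepsilon+\delta\kappa\le2\varepsilon$. By Lemma 5.1(b), the total is at most $2\varepsilon+2\varepsilon(1+2+4+\dots+b)=4b\varepsilon$. ∎

**Lemma 5.4.** *Let $W$ be a sum of $n\ge1$ independent ladders, and let $K$ be an independent uniform key among the first $kD$. Then $\Delta(A(be_K)\mid W)\le S/(nJ)$.*

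*Proof.* Write $W=\sum_{j<J}2^jQ_j$, where the $Q_j$ are independent sums of $n$ copies of $\xi$. Define
$$h_j=\Delta\Big(2^jQ_j\ \Big|\ \sum_{i<j}2^iQ_i\Big).$$
These terms telescope to $H(W)\le S$.

We claim that $h_{j+1}\le h_j$. By Lemma 5.1(a), removing $Q_0$ from the noise in $h_{j+1}$ cannot decrease it. What remains is $\Delta(2X\mid2X')$, with $X=2^jQ_{j+1}$ and $X'=\sum_{i<j}2^iQ_{i+1}$. By data processing this is at most $\Delta(X\mid X')=h_j$. It follows that $h_{J-1}\le S/J$.

The variable $2^{J-1}Q_{J-1}$ is a sum of $n$ independent copies of $A(be_K)$. Adding them one at a time writes $h_{J-1}$ as a sum of $n$ terms. In each term the noise is a partial sum of $W$. By Lemma 5.1(a), each term is at least $\Delta(A(be_K)\mid W)$. ∎

### 5.2 Arbitrary noise

**Lemma 5.5.** *Suppose the sketch has maximum error $\alpha$. Then $\Delta(AX_v\mid Z)\ge kT/2$ for every integer $v\in(2\alpha,u]$. Moreover, $b\le2\alpha$.*

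*Proof.* Thresholding the estimates at $v/2$ recovers $\mathbf K$ with probability at least $2/3$. By Fano's inequality, $\Delta(AX_v\mid Z)\ge\frac23kT-\ln2\ge kT/2$.

If $b>2\alpha$, this applies to $v=b$. But Lemmas 5.1(b) and 5.3 give $\Delta(AX_b\mid Z)\le2kb\varepsilon\le kT/4$, a contradiction. ∎

**Theorem 5.6.** *Let $w\le k$, $L\ge1$, and $u\ge L/\varepsilon$. Every $(\varepsilon,\delta)$-differentially private finite sketch with $S$ bits and maximum error $\alpha\le\min\{u/4,\ kT/(64\varepsilon)\}$ satisfies*
$$S\ \ge\ \frac{k\,T^2L\,J}{4096\,\alpha^2\varepsilon^2}.$$

*Proof.* Let $v$ be the power of two in $(2\alpha,4\alpha]$. By Lemma 5.5, $g=v/b$ is an integer. Let $n=\lfloor kT/(16v\varepsilon)\rfloor$. The bound on $\alpha$ gives $n\ge1$, and hence $n\ge kT/(32v\varepsilon)$.

Let $W=W_1+\dots+W_g$, where the $W_j$ are independent sums of $n$ ladders. By Lemmas 5.1(b) and 5.3,
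$$\Delta(W\mid Z)\le gn\cdot4b\varepsilon=4nv\varepsilon\le kT/4 .$$
Lemmas 5.5 and 5.1(c) now show that the planted vector is visible through the mask:
$$\Delta(AX_v\mid W)\ge kT/4.\tag{4}$$

For an upper bound, let $K$ be uniform among the first $kD$ keys. The part containing $K$ is a function of $K$, so conditioning on it cannot increase the information about $K$. Hence
$$\begin{aligned}\Delta(AX_v\mid W)&\le\sum_l\Delta(A(ve_{K_l})\mid W)\\&=k\,I\big(K;\,A(ve_K)+W\mid\text{part of }K\big)\\&\le k\,\Delta(A(ve_K)\mid W).\end{aligned}$$
By linearity, $A(ve_K)=g\cdot A(be_K)$. Lemmas 5.1(d) and 5.4 therefore bound the last expression by $kgS/(nJ)$. Comparing with (4),
$$S\ge\frac{nJT}{4g}\ge\frac{kT^2Jb}{128\,v^2\varepsilon}.$$
The theorem follows from $b>L/(2\varepsilon)$ and $v\le4\alpha$. ∎

The matching error bound is known [5, 21, 23]. We include a version with finite counters so that the sizes can be compared.

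**Lemma 5.7.** *For $\delta\le1/e$ and integer $u$, there is an $(\varepsilon,\delta)$-differentially private finite sketch with maximum error*
$$\alpha=O\big(\sqrt{\log d\cdot\min\{\log d,\log(1/\delta)\}}\,/\varepsilon\big)$$
*and $O(k\log d\cdot(w+\log(u+\alpha)))$ bits.*

*Proof.* Let $r=\lceil8\ln(3d)\rceil$, $\sigma=\min\{r,4\sqrt{r\ln(1/\delta)}\}/\varepsilon$, and $B=\lceil3\cdot2^w\sigma\rceil$. Hash the integer vector $2^wx$ into $r$ independent rows of $8k$ counters. Add to each counter independent noise $\eta\in\mathbb Z$ with $\Pr[\eta=z]\propto e^{-|z|/(2^w\sigma)}$. Reduce modulo $2^wu+2B+1$. Each row is $(1/\sigma)$-differentially private, so Lemma 2.1(2) gives privacy.

To estimate $x_i$, read its counters as integers in $[-B,2^wu+B]$, take a median, and divide by $2^w$. A counter has a collision or noise of magnitude above $B$ with probability at most $1/8+e^{-3}<1/4$. By Hoeffding's inequality, the median misses by more than $B$ with probability at most $e^{-r/8}\le1/(3d)$. A union bound over the keys completes the proof. ∎

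**Theorem 5.8.** *Let $w\le k\le\sqrt d$, $\delta\le(\varepsilon/\kappa)^2$, and let $u\ge\sqrt{TL}/\varepsilon$ be an integer. Every $(\varepsilon,\delta)$-differentially private finite sketch with $O(kJ\log d)$ bits has maximum error*
$$\Omega\big(\sqrt{\log d\cdot\min\{\log d,\log(1/\delta)\}}\,/\varepsilon\big).$$
*If $\log u=O(J)$, some sketch with $O(kJ\log d)$ bits attains this error.*

*Proof.* Here $T=\Theta(\log d)$, and the stated error is $\Theta(\sqrt{TL}/\varepsilon)$. If $\alpha$ exceeds $u/4$ or $kT/(64\varepsilon)$, the lower bound is immediate. Otherwise it follows from Theorem 5.6. The upper bound is Lemma 5.7. ∎

### 5.3 Independent noise

When the noise is independent across counters, the size must be exponential in $L\log d/(\alpha\varepsilon)^2$.

**Theorem 5.9.** *Let $w\le k$, $L\ge1$, and $u\ge L/\varepsilon$. Consider an $(\varepsilon,\delta)$-differentially private finite sketch with $G=G_1\times\dots\times G_m$ and $|G_c|\le q$, whose noise coordinates are independent given the seed. If it has maximum error $\alpha\le u/4$, then*
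$$\ln(mq)\ \ge\ \frac{L\,\ln(d/12)}{2048\,\alpha^2\varepsilon^2}.$$

*Proof.* Take $v$ and $g$ as in the proof of Theorem 5.6, so that $g<8\alpha\varepsilon/L$. Let $i$ be uniform among all $d$ keys. On input $ve_i$, the largest estimate identifies $i$ with probability at least $2/3$.

Given the seed, let $p_0$ and $p_i$ be the laws of $Z$ and $Z+A(be_i)$. By Lemma 2.1(1), the mass of $(p_i-e^{b\varepsilon}p_0)_+$ has expectation at most $be^L\delta\le L/\kappa\le1/8$. Call the pair (seed, $i$) *good* if this mass is at most $1/2$. With probability at least $2/3-1/4=5/12$, the pair is good and $i$ is identified.

For a good pair,
$$\langle\sqrt{p_i},\sqrt{p_0}\rangle\ge e^{-b\varepsilon/2}\sum\min\{p_i,e^{b\varepsilon}p_0\}\ge\tfrac12e^{-L/2}\ge e^{-2L}.$$
By independence, the left side is a product of inner products $\gamma_c$, one per counter. Thus $\sum_c(1-\gamma_c)\le2L$.

Let $\phi_c\in\mathbb R^{G_c}$ be the square root of the law of $Z_c$, and let $\phi_{ci}$ be its translate by the $c$-th coordinate of $A(ve_i)$. This translation consists of $g$ equal steps, each of which moves the vector by $\sqrt{2(1-\gamma_c)}$ in Euclidean norm. Hence
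$$\sum_c\|\phi_{ci}-\phi_c\|^2\le4g^2L.\tag{5}$$

The unit vector $\psi_i=\bigotimes_c\phi_{ci}$ is the square root of the law of $Z+A(ve_i)$. Split each factor into its components parallel and orthogonal to $\phi_c$, and expand the product. The terms are orthogonal, so their squared norms form a probability distribution. By (5), the expected number of orthogonal factors is at most $4g^2L$.

Let $r=32g^2L$. Let $\Pi$ be the orthogonal projection onto the span of the tensor products in which all but at most $r$ factors equal $\phi_c$. Its rank is at most $\sum_{j\le r}\binom mj(q-1)^j\le(mq)^r$. By Markov's inequality, $\|\psi_i-\Pi\psi_i\|^2\le1/8$.

Let $\pi_i(z)$ be the probability that key $i$ is named on outcome $z$, so that $\sum_i\pi_i(z)\le1$. By Cauchy–Schwarz, $(\Pi\psi_i)(z)^2\le\Pi_{zz}$. For a good pair, the success probability is therefore
$$\sum_z\pi_i(z)\psi_i(z)^2\le2\sum_z\pi_i(z)\Pi_{zz}+\frac14 .$$
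The trace of $\Pi$ equals its rank. Averaging over keys and seeds gives $5/12\le2(mq)^r/d+1/4$. So $(mq)^r\ge d/12$, and the theorem follows from $r<2048\alpha^2\varepsilon^2/L$. ∎

## 6 Suggestions to practitioners

Our constants are not optimized, and the bounds should be read asymptotically. The loss in the tails grows very slowly. With $R=2$, Algorithm 1 comes within a factor $O(\log\log d)$ of Laplace tails using $O(k\log d)$ counters.

The loss in maximum error grows like the square root of the key length, and no choice of noise removes it at the size of a count sketch. If keys are long and a trusted party can hold the exact sparse vector until release, thresholding combined with ALP has the better guarantee.

## 7 Open problems

Two questions about correlated noise remain. First, Theorem 4.6 does not exclude $O(1)$-Laplace tails when blocks have $(\log d)^{\Omega(1)}$ counters. Can such noise give Laplace tails with $k\operatorname{polylog}d$ counters?

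Second, the size bound of Theorem 5.6 is only quadratic in $\log d$. We do not know whether the exponential bound of Theorem 5.9 holds for arbitrary noise.

## References

1. M. Aumüller, C. J. Lebeda, R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. CCS 2021. arXiv:2106.10068.
2. V. Balcer, S. Vadhan. Differential privacy on finite computers. ITCS 2018.
3. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. Information theory methods in communication complexity. CCC 2002.
4. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
5. W.-N. Chen, A. Özgür, G. Cormode, A. Bharadwaj. The communication cost of security and privacy in federated frequency estimation. AISTATS 2023. arXiv:2211.10041.
6. G. Cormode, C. Procopiuc, D. Srivastava, T. Tran. Differentially private summaries for sparse data. ICDT 2012.
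7. A. De. Lower bounds in differential privacy. TCC 2012.
8. L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. Annals of Statistics, 2016.
9. I. Dinur, U. Stemmer, D. P. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT 2023.
10. K. Do Ba, P. Indyk, E. Price, D. P. Woodruff. Lower bounds for sparse recovery. SODA 2010.
11. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
12. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
13. A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
14. V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. Annals of Probability, 1983.
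15. A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.
16. O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1991.
17. D. R. Lolck, R. Pagh. Shannon meets Gray: noise-robust, low-sensitivity codes with applications in differential privacy. SODA 2024. arXiv:2305.02816.
18. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
19. L. Melis, G. Danezis, E. De Cristofaro. Efficient private statistics with succinct sketches. NDSS 2016.
20. D. Mir, S. Muthukrishnan, A. Nikolov, R. N. Wright. Pan-private algorithms via statistics on sketches. PODS 2011.
21. R. Pagh, M. Thorup. Improved utility analysis of private CountSketch. NeurIPS 2022. arXiv:2205.08397.
22. T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
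23. F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, Y.-X. Wang. Differentially private linear sketches: efficient implementations and applications. NeurIPS 2022. arXiv:2205.09873.
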